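# Output regulation for an unstable wave equation with output delay: how many samples of the one measurement are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave equation with a negative boundary spring and output delay can be regulated from one continuously measured signal, the tracking error. This paper asks how many exact point samples $N(T)$ of that signal are needed before time $T$ when the plant has an unstable eigenvalue $\lambda>0$. The answer depends on the arithmetic of the sampling clock. If the clock period is a rational multiple of the travel time, the optimal order is $\sqrt T$. If it is an irrational multiple, the optimal value of $\limsup N(T)\log T/T$ is exactly $2\lambda$. With no clock but a minimal spacing between samples, at least $(1-o(1))\sqrt{\lambda T/(3\log T)}$ samples are needed. The lower bounds hold on a dense set of initial states for every deterministic causal regulator that keeps the error bounded from every initial state. The upper bounds hold for any known delay and any clock that does not alias two natural modes. They are attained by a regulator that drives the error to zero despite finitely many unknown sinusoids, whose frequencies lie in an explicit full-measure subset of the Nyquist band.

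**Keywords:** Output regulation, Output delay, Unstable wave equation, Sampled measurement, Lower bound

## 1. Introduction

### 1.1. Background

Much work on wave equations aims to reduce the information that a controller needs. Krstic *et al.* [2] stabilized a string with a destabilizing spring by boundary output feedback. Feng and Guo [3] obtained exponential stabilization from a boundary displacement alone. Wang, Han, Huang and Zhao [1] added an output delay and a sinusoidal disturbance of unknown frequency, and achieved exponential regulation from the tracking error only. Error feedback for a multi-dimensional wave equation is treated in [4]. The number of measured signals cannot be reduced below one, but these controllers still read their signal at every instant.

Sampled-data theory offers results of a different kind. Exponential stabilization by periodic sample-and-hold control is studied in [5, 6], and essentially requires that only finitely many modes fail to decay. Wakaiki [7] gave conditions under which strong stability survives fast sampling. Sampled or delayed measurements are handled for damped wave equations in [8] and for parabolic regulation in [9]. Observer-based event triggering and its obstructions are studied in [10].

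The plant of [1] has infinitely many undamped modes and, for a strong enough spring, one growing mode. To our knowledge, the number of samples needed for such a plant has not been determined. No finite modal truncation reveals the answer, because finitely many exact samples determine the state of an observable finite-dimensional system. In the full equation, the modes not yet identified act as a persistent noise that hides the growing one.

### 1.2. Contributions and novelties

Time is scaled so that a wave crosses the string in one unit. The plant has an eigenvalue $\lambda>0$, and samples are noise-free. The results are as follows.

1) On a rational clock, keeping the error bounded requires order $\sqrt T$ samples. Under non-aliasing assumptions, this order suffices for asymptotic regulation with an unknown harmonic exosystem of any dimension. The gaps between samples may thus grow like $\sqrt t$.

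2) On an irrational clock, the optimal value of $\limsup N(T)\log T/T$ is $2\lambda$, again with non-aliasing assumptions for the upper bound. An arbitrarily small change of the clock period therefore changes the exponent from $1/2$ to $1$.

3) Among samplers with a positive minimal spacing, no choice of instants improves the exponent $1/2$, even if the instants depend on the data. In this class our bounds differ by a factor of order $\sqrt{\log T}$.

Several tools are borrowed. Parametrizing a string by its boundary output is the flatness idea, as in [11]. Estimate (15) is of Turán–Tijdeman type [12]. The irrational case is close to the Szegő minimum problem for discrete measures, studied by Borichev, Kononova and Sodin [13, Theorem 6]. Our filter for that case is a variant of their outer-function construction, which they credit to ideas of Denisov. The gliding hump, random sampling and minimum-norm interpolation are standard. We prove the versions that we use.

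### 1.3. Organization

Section 2 states the problem, reduces it to prediction, and presents the lower bounds and the regulator. Section 3 proves the theorems. Section 4 gives an example and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Main results

### 2.1. Problem statement

We consider the plant of [1]:

$$
\begin{cases}
w_{tt}(x,t)=w_{xx}(x,t)+p_1(x)v(t), & 0<x<1,\\
w_x(0,t)=-qw(0,t)+p_2v(t),\\
w(1,t)=u(t)+p_3v(t),\\
\dot v(t)=Sv(t),\\
e(t)=w(0,t-\tau)-p_4v(t), & t\ge\tau .
\end{cases}\tag{1}
$$

The constants $q$ and $\tau\ge0$ are known. The real matrix $S$ has any finite size and is diagonalizable with imaginary spectrum, and $p_1\in L^\infty$. Controls satisfy $u\in H^1_{\rm loc}[0,\infty)$ and $u(0)=0$. An *initial state* is a real pair $(w_0,w_1)\in\mathcal H=H^1(0,1)\times L^2(0,1)$ with $w_0(1)=p_3v(0)$.

**Assumption 2.1.** $q>1$.

This is exactly the range in which the plant has an exponentially growing mode. It is assumed throughout.

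Put $y(t)=e(t+\tau)$. A *sampled regulator* is a deterministic rule with three properties.

- It fixes $t_1\ge0$ and chooses each $t_{k+1}\le\infty$ as a function of $y(t_1),\dots,y(t_k)$.
- It has a *dwell time*: $t_{k+1}-t_k\ge\delta$ for some $\delta>0$.
- The control on $[0,t]$ is a function of the values $y(t_k)$ with $t_k+\tau\le t$.

No linearity, continuity or memory bound is imposed. The regulator *has clock $\delta$* if all finite $t_k$ lie in $\delta\mathbb N$. We study

$$N(T)=\#\{k:t_k<T\}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. Reduction to a prediction problem

As in [1], let $\Pi''=\Pi S^2-p_1$, $\Pi(0)=p_4e^{\tau S}$ and $\Pi'(0)=p_2-q\Pi(0)$. Set $\varepsilon=w-\Pi v$ and $f=(\Pi(1)-p_3)v$. Then

$$
\varepsilon_{tt}=\varepsilon_{xx},\quad \varepsilon_x(0,t)=-q\varepsilon(0,t),\quad \varepsilon(1,t)=u(t)-f(t),\quad y(t)=\varepsilon(0,t).\tag{2}
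$$

Define

$$
\mathcal Ly(t)=\frac{y(t+1)+y(t-1)}2-\frac q2\int_{t-1}^{t+1}y(s)\,ds .
$$

Let $\lambda\in(0,q)$ solve $\lambda\coth\lambda=q$. The positive roots of $\omega\cot\omega=q$ satisfy

$$
\omega_n=(n+\tfrac12)\pi-\gamma_n,\qquad \gamma_n=\arctan\frac q{\omega_n}\in\Big(0,\frac q{\pi n}\Big),\qquad n\ge1.\tag{3}
$$

Put $\omega_{-n}=-\omega_n$. Unless stated otherwise, sums over $n$ run over $\mathbb Z\setminus\{0\}$.

**Lemma 2.1.**

(i) *The output of (2) extends to $y\in H^1_{\rm loc}[-1,\infty)$ with $\mathcal Ly=u-f$. For each $t\ge0$, the state $(\varepsilon,\varepsilon_t)(\cdot,t)\in\mathcal H$ and the function $y(t+\cdot)\in H^1(-1,1)$ correspond under a fixed isomorphism. The values of $y$ on $[-1,t+1]$ are determined by $y|_{[-1,1]}$ and $\mathcal Ly|_{[0,t]}$.*

(ii) *The solutions of $\mathcal Lz=0$ in this space, called free outputs, are the functions*

$$
z(t)=c_+e^{\lambda t}+c_-e^{-\lambda t}+\sum_na_ne^{i\omega_nt},\qquad \|z\|^2:=|c_+|^2+|c_-|^2+\sum_nn^2|a_n|^2<\infty .\tag{4}
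$$

*The norm $\|z\|$ is equivalent to $\|z\|_{H^1(-1,1)}$. If $z'$ is also a free output, its expansion is the termwise derivative of (4).*

Let $y_0$ be the output for $u=0$. If $\hat y\in H^1_{\rm loc}$ vanishes on $[-1,1]$, then

$$
u=-\mathcal L\hat y\quad\text{gives}\quad y=y_0-\hat y.\tag{5}
$$

Regulation therefore amounts to predicting $y_0$ from its samples.

### 2.3. Lower bounds on the number of samples

For a sampling sequence and a time $T$, consider the functions

$$
F(s)=\sum_{t_k<T}\alpha_ke^{-s(T-t_k)},\quad\alpha_k\in\mathbb C,\qquad \|F\|_*^2=\sum_n\frac{|F(i\omega_n)|^2}{n^2}.\tag{6}
$$

Set $\eta(T)=\sup\{|F(\lambda)|:\|F\|_*\le1\}$. This measures how well the samples separate the growing mode at time $T$ from the undamped modes.

In this subsection $S$, $v(0)$ and $p_1,\dots,p_4$ are fixed and may be known to the regulator. The case $v=0$ is included.

**Lemma 2.2.** *Let $\varrho>0$ be continuous on $[0,\infty)$. Suppose that a sampled regulator keeps $\varrho y$ bounded for every initial state. Then, for a dense set of initial states, the sampling sequence admits a constant $C$ such that*

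$$
\varrho(T)|z(T)|\le C\|z\|\tag{7}
$$

*for all $T\ge0$ and all real free outputs $z$ that vanish at every $t_k<T$. For $\varrho\equiv1$, property (7) implies*

$$\liminf_{T\to\infty}\eta(T)>0.\tag{8}$$

**Theorem 2.1.** *Suppose that $q>1$ and that a sampled regulator with clock $\delta$ keeps $e$ bounded for every initial state. Then the following holds for a dense set of initial states.*

(i) *If $\delta/2$ is rational with denominator $p$, then*

$$\liminf_{T\to\infty}\frac{N(T)}{\sqrt T}\ge\frac{\lambda}{30\sqrt{pq}}.$$

(ii) *If $\delta$ is irrational, then*

$$\limsup_{T\to\infty}\frac{N(T)\log T}{T}\ge2\lambda .$$

**Theorem 2.2.** *Suppose that $q>1$ and that a sampled regulator, with any positive dwell time, keeps $e$ bounded for every initial state. Then, for a dense set of initial states,*

$$\liminf_{T\to\infty}N(T)\sqrt{\frac{\log T}{T}}\ge\sqrt{\frac\lambda3}.$$

**Remark 2.1.** No sampled regulator retains the exponential convergence of [1]. Indeed, let $k=N(T')\le T'/\delta+1$. Some real combination $z$ of $\cos\omega_1t,\dots,\cos\omega_{k+1}t$ with $\|z\|=1$ vanishes at all samples before $T'$. On $(T'-2,T')$ its $H^1$ norm is at least $c$ and its $H^2$ norm is at most $CT'$. By interpolation, $|z(T)|\ge c/T'$ at some point $T$ of that interval. Hence (7) always fails for $\varrho=1+t^2$, and $t^2e(t)$ is unbounded for some initial state. For this reason we seek only $e(t)\to0$ below.

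### 2.4. Error-based sampled regulator design

Now $S$, its size, $v(0)$ and $p_1,\dots,p_4$ are unknown. For integers $R\ge1$ define the compact sets

$$
\Omega_R=\Big\{\nu\in\mathbb R:\ |\nu|\le\frac\pi\delta-\frac1R,\ \ |e^{i\delta\nu}-e^{i\delta\omega_n}|\ge\frac1{Rn^2}\ \text{ for all }n\Big\},\qquad\Omega=\bigcup_R\Omega_R .
$$

**Assumption 2.2.** The numbers $e^{i\delta\omega_n}$, $n\ne0$, are distinct.

**Assumption 2.3.** The spectrum of $S$ lies in $i\Omega$.

**Remark 2.2.** Assumption 2.2 is the usual non-pathological sampling condition [14]. It is necessary for regulation: otherwise some $e^{i\omega_nt}-e^{i\omega_lt}$ is a non-decaying free output that vanishes on the clock. It excludes only countably many $\delta$. It holds for every $\delta=2/p$ with $p$ a positive integer, because $e^{2i\omega_n}=(q+i\omega_n)/(q-i\omega_n)$.

Some restriction on the frequencies is also unavoidable, since sinusoids that agree on the clock cannot be distinguished. The set $\Omega$ has full measure in $(-\pi/\delta,\pi/\delta)$, because $\Omega_R$ omits measure $O(1/R)$. For rational $\delta$, (3) shows that $e^{i\delta\omega_n}$ approaches a finite set at distance of order $1/|n|$. In that case $\Omega$ omits only the countably many $\nu$ with $e^{i\delta\nu}=e^{i\delta\omega_n}$ for some $n$.

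#### 2.4.1. Sampling schedule

For large $j$, define a step $h_j$ and a length $D_j$ as follows.

- For rational $\delta$, let $h_j$ be the largest element of $\delta\mathbb N\cap4\mathbb N$ not exceeding $\sqrt{2^j/(13q)}$, and let $D_j=\lceil6qh_j\rceil$.
- For irrational $\delta$, let $h_j$ be the largest element of $\delta\mathbb N$ not exceeding $(j\log2-8\log j)/(2\lambda)$, and let $D_j=\lfloor2^j/j^2\rfloor$.

In both cases $h_j>0$ and $(D_j+1)h_j\le2^{j-1}$ from some $j_0$ on.

**Lemma 2.3.**

(i) *Fix $R$. For all large $j$ and any real $\nu_1,\dots,\nu_{2R}$, there is a polynomial $P$ of degree at most $D_j$, bounded by $2^{D_j}$ on the unit circle, such that $F(s)=P(e^{-sh_j})$ satisfies*

$$
|F(\lambda)|\ge\frac1{30},\qquad e^{\lambda h_j}\Big(\|F\|_*+\sum_l|F(i\nu_l)|\Big)\le\epsilon_j.\tag{9}
$$

*Here $\epsilon_j\to0$. Neither $\epsilon_j$ nor the threshold for $j$ depends on the $\nu_l$.*

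(ii) *There are lists $E_j$ of $j^3$ integers in $[2^j,2^{j+1})$, with repetitions allowed, such that*

$$
\sup_{x\in\mathbb R}\Big|j^{-3}\sum_{k\in E_j}e^{ikx}-2^{-j}\sum_{2^j\le k<2^{j+1}}e^{ikx}\Big|\to0.\tag{10}
$$

The sampling instants are fixed in advance. They form the set

$$
\bigcup_{j\ge j_0}\Big(\big(h_j\mathbb N\cap[2^j-(D_j+1)h_j,\ 2^{j+1}]\big)\cup\delta E_j\Big).\tag{11}
$$

#### 2.4.2. Observer, predictor and controller

Let $\mathcal K_R$ be the set of real-valued functions

$$
c_+e^{\lambda t}+c_-e^{-\lambda t}+\sum_na_ne^{i\omega_nt}+\sum_lb_le^{i\nu_lt}\tag{12}
$$

with $|c_\pm|\le R$ and $\sum n^2|a_n|^2\le R^2$, where the last sum has at most $R$ terms, $|b_l|\le R$ and $\nu_l\in\Omega_R$. The parameter set is compact when $(na_n)$ carries the weak topology of $\ell^2$. Evaluation at a point is continuous on it.

We have $\mathcal Le^{st}=(\cosh s-q\sinh s/s)e^{st}$, and this factor does not vanish on $i\Omega$. Under Assumption 2.3, the equation $\mathcal Ly_0=-f$ and Lemma 2.1 therefore give $y_0\in\mathcal K_R$ for some $R$.

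For each integer $m\ge0$, let $R_m$ be the least $R$ such that some element of $\mathcal K_R$ agrees with $y_0$ at all $t_k\le m$. Among those elements of $\mathcal K_{R_m}$, choose $\hat y_m$ with least $\sum n^2|a_n|^2$. It exists by compactness and weak lower semicontinuity. With $\Lambda(t)=\max(0,1-|t-1|)$, set

$$
\hat y(t)=\sum_{m\ge0}\Lambda(t-\tau-1-m)\,\hat y_m(t),\qquad u=-\mathcal L\hat y.\tag{13}
$$

This rule is causal. The value $u(t)$ involves only the $\hat y_m$ with $m<t-\tau$. Their data $y_0(t_k)=e(t_k+\tau)+\hat y(t_k)$ are available by time $t$.

**Theorem 2.3.** *Suppose that Assumptions 2.1–2.3 hold. The regulator (11), (13) has clock $\delta$ and depends only on $q,\tau,\delta$. For every initial state the closed loop has a unique solution, the control is bounded, and*

$$e(t)\to0,\qquad\|(\varepsilon,\varepsilon_t)(\cdot,t)\|_{\mathcal H}\to0 .$$

*Moreover,*

$$
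\limsup_{T\to\infty}\frac{N(T)}{\sqrt T}\le30\sqrt q\quad(\delta\in\mathbb Q),\qquad\limsup_{T\to\infty}\frac{N(T)\log T}{T}\le2\lambda\quad(\delta\notin\mathbb Q).
$$

## 3. Proof of main results

By Lemma 2.2, it suffices in Theorems 2.1 and 2.2 to bound $N$ for a sampling sequence that satisfies (8).

### 3.1. Proof of Theorem 2.1(i)

Put $\kappa=\lambda/(30\sqrt{pq})$. Suppose that $N(T')\le\kappa\sqrt{T'}$ along a sequence $T'\to\infty$. We show that (8) fails.

**Step 1. We find a time before which the samples are sparse on every scale.**

Let $H=\sqrt{T'}/(2\kappa)$. The function $\psi(t)=t-HN(t)$ is upper semicontinuous, so it attains its maximum over $[0,T']$ at some $T$. Then $T\ge\psi(T')\ge T'/2$.

Let $A_1<\dots<A_k\le T$ be the ages $T-t_l$ of the samples before $T$. The inequality $\psi(T)\ge\psi(T-A_j)$ gives

$$A_j\ge jH,\qquad 1\le j\le k.\tag{14}$$

Set $M=\lceil T/H\rceil$ and $\rho=M/T$. Then

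$$k\le M\le4\kappa^2H+1,\qquad M^2/T\le4\kappa^2+o(1),\qquad\rho\to0.$$

**Step 2. We bound $F(\lambda)$ by the values of $F$ on a small disc.**

For $F$ as in (6), write

$$G(\zeta)=F(i\pi/2+\zeta)=\sum_j\beta_je^{-\zeta A_j},\qquad G_\rho=\max_{|\zeta|\le\rho}|G(\zeta)|.$$

Apply Newton's interpolation formula to $A\mapsto e^{-\zeta A}$ at $A_1,\dots,A_k$, with the divided differences in Hermite–Genocchi form. This gives

$$
G(\zeta)=\sum_{l=0}^{k-1}\mu_l(-\zeta)^l\int_{\Sigma_l}e^{-\zeta(\sigma_0A_1+\dots+\sigma_lA_{l+1})}\,d\sigma,\qquad\mu_l=\Big[\prod_{r=1}^l(-\partial_\zeta-A_r)G\Big](0).
$$

Here $\Sigma_l=\{\sigma_r\ge0,\ \sum\sigma_r=1\}$ carries the measure $d\sigma_1\cdots d\sigma_l$, of total mass $1/l!$.

For $r\le M$, Cauchy's estimate gives $|G^{(r)}(0)|\le r!\rho^{-r}G_\rho\le T^rG_\rho$. Thus $|\mu_l|\le(2T)^lG_\rho$, and

$$|G(\zeta)|\le e^{3T|\zeta|}G_\rho,\qquad\zeta\in\mathbb C.\tag{15}$$

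At $\zeta=\lambda-i\pi/2$, (14) bounds the modulus of the integral by

$$
e^{-\lambda H}\prod_{r=1}^l\int_0^\infty e^{-\lambda Hr\sigma}d\sigma=\frac{e^{-\lambda H}}{l!\,(\lambda H)^l}.
$$

Summing over $l$, we obtain

$$|F(\lambda)|\le\exp\big(-\lambda H+(2+\pi/\lambda)M\big)G_\rho.\tag{16}$$

**Step 3. We bound $G_\rho$ by $\|F\|_*$.**

If $n\ge1$ is a multiple of $p$, then $n\pi t_l\in2\pi\mathbb Z$ for all $l$. By (3), $|G(-i\gamma_n)|=|F(i\omega_n)|$ for these $n$.

Also by (3), $\gamma_n\downarrow0$ and $\gamma_n-\gamma_{n+p}\sim p\pi\gamma_{n+p}^2/q$. For small $\rho$, every closed subinterval of $(0,\rho]$ of length $4p\rho^2/q$ therefore contains some $\gamma_n$ with $p\mid n$.

Put $K=24M$ and $\sigma=\rho/(2K)=1/(48T)$. Since $768p\kappa^2<q$, we have $4p\rho^2/q\le\sigma$ for large $T'$. For $r=1,\dots,K$, choose such a $\gamma_n$ in $[(2r-1)\sigma,2r\sigma]$ and set $\zeta_r=-i\gamma_n$. These indices satisfy $n\le q/(\pi\sigma)\le16qT$. Hence

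$$|G(\zeta_r)|\le16qT\|F\|_*,\qquad|\zeta_r-\zeta_{r'}|\ge|r-r'|\sigma.$$

On $|\zeta|\le\rho$, the moduli of the Lagrange basis polynomials for these nodes sum to at most

$$
\sum_{r=1}^K\frac{(2\rho/\sigma)^{K-1}}{(r-1)!(K-r)!}=\frac{(8K)^{K-1}}{(K-1)!}\le e^{192M}.
$$

By Hermite's contour formula on $|\zeta|=5\rho$ and (15), the interpolation error is at most $\frac54\,2^{-K}e^{15M}G_\rho\le G_\rho/2$. Therefore $G_\rho\le32qTe^{192M}\|F\|_*$. Together with (16),

$$\eta(T)\le32qT\exp\big(-\lambda H+(194+\pi/\lambda)(4\kappa^2H+1)\big).$$

Since $194\lambda+\pi<198q$, we have $4\kappa^2(194+\pi/\lambda)<0.9\lambda$. So $\eta(T)\to0$ along times $T\to\infty$, contradicting (8). ∎

### 3.2. Proof of Theorem 2.1(ii)

There are arbitrarily large $m$ with $|\delta/2-a/m|<m^{-2}$ for some $a$ coprime to $m$. For $m\le n<2m$, (3) gives

$$\delta\omega_n=x_n+\xi_n,\qquad x_n=\frac{\delta\pi}2+\frac{2\pi an}m,\qquad|\xi_n|\le\frac{C_0}m,$$

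where $C_0=4\pi+\delta q$. Modulo $2\pi$, the $x_n$ are $m$ equally spaced points.

Let $T\le T_m:=\delta m/(3C_0)$, and let $A_1$ be the age of the last sample before $T$. Any $F$ in (6) can be written as

$$F(s)=e^{-sA_1}\sum_{l=0}^D\beta_le^{-sl\delta},\qquad D\le\frac m{3C_0}.$$

Put $Q(x)=\sum_l\beta_le^{-ilx}$, and let $|\beta|$ be the Euclidean norm of the coefficients. By discrete orthogonality, the vector $(Q^{(r)}(x_n))_{m\le n<2m}$ has norm at most $D^r\sqrt m\,|\beta|$, with equality for $r=0$. Taylor's formula yields

$$
\Big(\sum_{m\le n<2m}|Q(\delta\omega_n)|^2\Big)^{1/2}\ge(2-e^{1/3})\sqrt m\,|\beta|\ge\tfrac12\sqrt m\,|\beta|.
$$

Hence $|\beta|\le4\sqrt m\,\|F\|_*$. The Cauchy–Schwarz inequality gives $|F(\lambda)|\le Ce^{-\lambda A_1}|\beta|$. Therefore

$$\eta(T)\le C\sqrt{T_m}\,e^{-\lambda A_1}.$$

By (8), there is $T_0$ with $\eta(T)\ge c$ for $T\ge T_0$. Every $T\in[T_0,T_m]$ is thus preceded by a sample at distance at most $(\log T_m)/(2\lambda)+C$. It follows that $N(T_m)\ge(2\lambda-o(1))T_m/\log T_m$. ∎

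### 3.3. Proof of Theorem 2.2

We may assume that the dwell time satisfies $\delta\le1$. Consider the unit vectors

$$V_j=\frac{\sqrt3}\pi\Big(\frac{e^{i\omega_nt_j}}n\Big)_n\in\ell^2,$$

and their volumes $\Gamma_k=|V_1\wedge\dots\wedge V_k|$, with $\Gamma_0=1$. The sequence $\Gamma_k$ is nonincreasing. Steps 1 and 2 prove that, for large $T$ and $k=N(T)\ge1$,

$$\Gamma_k\ge(CT^2k^2)^{-k^2}.\tag{17}$$

**Step 1. We construct free outputs that are seen by only one group of samples.**

Put $g=\delta/k$. Link two of the instants $t_1,\dots,t_k$ if their distance in $\mathbb R/2\mathbb Z$ is less than $g$. Each connected group spans an arc of length at most $(k-1)g<\delta$. This arc is at distance at least $g$ from the other instants.

Fix a group and lift its arc to an interval $I\subset[-4,-1]$. Its members are $t_j=\theta_j+2m_j$ with $\theta_j\in I$ and integers $1\le m_j\le M:=\lceil T\rceil$. The $m_j$ are distinct because of the dwell time.

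Choose a smooth $\chi$, equal to $1$ near $I$ and supported within distance $g/2$ of $I$, with

$$|\chi^{(l)}|\le(CM/g)^l,\qquad0\le l\le M+4.$$

It is obtained by convolving an indicator with $M+4$ mollifiers of width comparable to $g/M$ (see [15, Section 1.4]). For $s\in\mathbb C$, set

$$
\Phi_m(\theta)=(q+\partial)^m(q-\partial)^{M-m}\big(\chi(\theta)e^{s\theta}\big),\qquad Y(t)=\sum_{m=0}^M\Phi_m(t-2m).
$$

Since $(\partial-q)\Phi_{m+1}=-(\partial+q)\Phi_m$, the expression

$$2\mathcal LY'(t)=(\partial-q)Y(t+1)+(\partial+q)Y(t-1)$$

telescopes to $(\partial-q)\Phi_0(t+1)+(\partial+q)\Phi_M(t-1-2M)$. This vanishes for $0\le t\le T$. So $Y'$ and its derivatives agree on $[-1,T+1]$ with free outputs.

Let $\Xi=M^2/g$, and let $s$ lie within distance $1$ of the segment $J=i[\Xi,2\Xi]$. By Lemma 2.1(ii),

$$z_s=\frac{Y'''-\lambda^2Y'}{s(s^2-\lambda^2)(q-s)^M}$$

defines a free output with $c_\pm=0$. It vanishes at the samples of the other groups. On the chosen group,

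$$z_s(t_j)=\varphi_j(s):=B(s)^{m_j}e^{s\theta_j},\qquad B(s)=\frac{q+s}{q-s}.$$

On $[-1,1]$ only the terms with $m\le2$ contribute to $z_s$. With $\theta=t-2m$, each has the form

$$B(s)^me^{s\theta}\prod_r\Big(1+\frac{\partial}{s-r}\Big)\chi(\theta),$$

where $r$ runs over $M+3$ numbers from $\{0,\pm\lambda,\pm q\}$. Since $|s-r|\ge\Xi/2$, each term is bounded by $C(1+C/M)^{M+3}\le C$, and its derivative is bounded by $C\Xi$. Thus $\|z_s\|\le C\Xi$. The map $s\mapsto z_s$ is holomorphic, so

$$\|\partial_s^lz_s\|\le l!\,C\Xi,\qquad s\in J.\tag{18}$$

**Step 2. We estimate a Wronskian.**

Let the group have $d$ members, and put $E=d(d-1)/2$. The function $(s^2-q^2)^l\varphi_j^{(l)}/\varphi_j$ is a polynomial of degree at most $2l$. Hence the Wronskian of the $\varphi_j$ has the form

$$W(s)=\frac{P(s)}{(s^2-q^2)^E}\prod_j\varphi_j(s),\qquad\deg P\le2E.$$

As $s\to-q$, we have $(s+q)^l\varphi_j^{(l)}/\varphi_j\to m_j(m_j-1)\cdots(m_j-l+1)$. Vandermonde's formula gives

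$$|P(-q)|=(2q)^E\prod_{j<j'}|m_j-m_{j'}|\ge1.$$

The point $-q$ is within $3\Xi$ of every point of $J$. Lagrange interpolation at $2E+1$ equally spaced points of $J$ then shows that $\max_J|P|\ge C^{-E}$. Since $|\varphi_j|=1$ on $J$, some $s\in J$ satisfies

$$|W(s)|\ge(C\Xi)^{-d(d-1)}.$$

For each group, take the $d$ free outputs $\partial_s^lz_s$, $l<d$, at such a point $s$. This gives $k$ free outputs $z_1,\dots,z_k$ with $c_\pm=0$. The matrix $(z_l(t_j))$ is block diagonal, with the Wronskian matrices as blocks. The Cauchy–Schwarz inequality for exterior products and Hadamard's inequality give

$$|\det(z_l(t_j))|\le2^k\Gamma_k\prod_l\|z_l\|.$$

With (18), we get $\Gamma_k\ge\prod_{\rm groups}(C\Xi d)^{-d^2}$. Since $\Xi d\le CT^2k^2$ and $\sum d^2\le k^2$, this proves (17).

**Step 3. We compare the loss of volume with the growth of the unstable mode.**

Suppose that the conclusion fails. Then for some $\epsilon>0$,

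$$N(T')^2\log T'\le(\lambda/3-\epsilon)T'$$

along a sequence $T'\to\infty$. For large $T'$ we have $N(T')\le\sqrt{T'}$, and (17) gives $\log\Gamma_{N(T')}\ge-(\lambda-2\epsilon)T'$. Define

$$\psi(t)=\lambda t+\log\Gamma_{N(t)}-N(t)\log T',\qquad0\le t\le T'.$$

This function is finite and upper semicontinuous, and $\psi(T')\ge\epsilon T'$ for large $T'$. Let $T$ be a maximum point. Then $\lambda T\ge\psi(T)\ge\epsilon T'$, so $T\to\infty$.

Put $k=N(T)$. For $l\le k$, the inequality $\psi(T)\ge\psi(t_l)$ reads

$$e^{-\lambda(T-t_l)}\,\Gamma_{l-1}/\Gamma_k\le(T')^{-(k-l+1)}.$$

For $F$ in (6) we have $|\sum_j\alpha_jV_j|\le\|F\|_*$. Replacing $V_l$ by this sum in $V_1\wedge\dots\wedge V_k$ shows that $|\alpha_l|\Gamma_k\le\Gamma_{l-1}\|F\|_*$. Therefore

$$|F(\lambda)|\le\sum_{l\le k}|\alpha_l|e^{-\lambda(T-t_l)}\le\frac{\|F\|_*}{T'-1}.$$

So $\eta(T)\to0$, contradicting (8). ∎

### 3.4. Proof of Theorem 2.3

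Existence and uniqueness follow from the causality of (13) and from Lemma 2.1.

**Step 1. We count the samples.**

The lists $E_j$ contribute $O(\log^4T)$ instants before $T$. The $j$th progression in (11) contributes only if $2^{j-1}\le T$.

For rational $\delta$, this progression has at most $(\frac32+o(1))\sqrt{13q2^j}$ points. Summing the geometric series gives $N(T)\le27\sqrt{qT}$ for large $T$.

For irrational $\delta$, at most $D_j+1$ of its points lie to the left of $2^j$. These contribute $O(T/\log^2T)$ in total. On $[2^j,2^{j+1}]$ the spacing is $h_j=(1+o(1))(\log t)/(2\lambda)$. Hence $N(T)\le(2\lambda+o(1))T/\log T$.

For Steps 2–4, fix $R$. Let $g_m$ be any difference of two elements of $\mathcal K_R$ that vanishes at all $t_k\le m$. Write

$$g_m(t)=c_+^me^{\lambda t}+c_-^me^{-\lambda t}+\sum_na_n^me^{i\omega_nt}+r_m(t),$$

where $r_m$ has at most $K=2R$ terms, with frequencies in $\Omega_R$. All limits are taken as $m\to\infty$.

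**Step 2. We prove that $c_+^me^{\lambda m}\to0$.**

Let $2^j\le m<2^{j+1}$, and let $t^*$ be the largest multiple of $h_j$ not exceeding $m$. The points $t^*-kh_j$, $0\le k\le D_j$, are sampling instants in $[2^{j-1},m]$.

Take $P(\zeta)=\sum\alpha_k\zeta^k$ from Lemma 2.3(i) for the frequencies of $r_m$. The identity $\sum_k\alpha_kg_m(t^*-kh_j)=0$ gives

$$
\frac{|c_+^m|e^{\lambda t^*}}{30}\le2R\|F\|_*+R\sum_l|F(i\nu_l)|+2R(D_j+1)2^{D_j}e^{-\lambda2^{j-1}}.
$$

Multiply by $e^{\lambda h_j}$. The claim follows from (9) and $D_j+h_j=o(2^j)$.

**Step 3. We prove that $\sum_n|a_n^m|\to0$.**

Now choose $L=2^j$ with $2L\delta\le m<4L\delta$. Let $\langle\cdot\rangle$ denote the mean over the points $t=k\delta$ with $L\le k<2L$. These points lie in $[m/4,m]$.

Put $f_m=\sum_na_n^me^{i\omega_nt}+r_m$. By Step 2, $g_m-f_m\to0$ uniformly on $[m/4,m]$. Hence $f_m\to0$ uniformly on $\delta E_j$. The function $|f_m|^2$ is a sum of imaginary exponentials whose coefficients have a uniformly bounded absolute sum. By (10), $\langle|f_m|^2\rangle\to0$.

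For fixed $n$, it follows that $\langle f_me^{-i\omega_nt}\rangle\to0$. Moreover,

$$
\big|\langle f_me^{-i\omega_nt}\rangle-a_n^m\big|\le2R\Big(\sum_{l\ne0,n}\frac{|\langle e^{i(\omega_l-\omega_n)t}\rangle|^2}{l^2}\Big)^{1/2}+2R^2\sup_{\nu\in\Omega_R}|\langle e^{i(\nu-\omega_n)t}\rangle|.
$$

We have $|\langle e^{i\xi t}\rangle|\le\min\{1,\,2/(L|e^{i\xi\delta}-1|)\}$. The first term on the right tends to zero by Assumption 2.2 and dominated convergence. The second tends to zero by the definition of $\Omega_R$.

So $a_n^m\to0$ for each $n$. The tails of $\sum|a_n^m|$ are uniformly small, which proves the claim. As a consequence, $\langle|r_m|\rangle\to0$.

**Step 4. We prove that $r_m(m+\cdot)\to0$ in $C^1$ on bounded intervals.**

Let $k\in[2L,8L]$ be an integer. At least $L/(26K)-1$ integers $h$ satisfy

$$\frac{k-2L}{12K}<h\le\frac{k-L}{13K}.$$

For such $h$ and $12K\le l<13K$, we have $k-lh\in[L,2L)$. The sequence $l\mapsto r_m((k-lh)\delta)$ satisfies a linear recurrence of order $K$ whose characteristic roots have modulus one. Running it backwards gives

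$$|r_m(k\delta)|\le C_K\sum_{12K\le l<13K}|r_m((k-lh)\delta)|.$$

Averaging over $h$, we get $|r_m(k\delta)|\le C_K'\langle|r_m|\rangle$ for large $L$. Thus $r_m\to0$ uniformly on $\delta\mathbb N\cap[m,2m]$.

The translates $r_m(\lceil m/\delta\rceil\delta+\cdot)$ are relatively compact in $C^1_{\rm loc}$. Every limit is a finite exponential sum with frequencies in $(-\pi/\delta,\pi/\delta)$ that vanishes on $\delta\mathbb N$. Such a sum is zero, which proves the claim.

**Step 5. We prove convergence in the energy norm.**

Take $R$ with $y_0\in\mathcal K_R$, and let $a_n$ be the coefficients of $y_0$ in (12). The integers $R_m\le R$ are nondecreasing, so they eventually equal some $R_*$. By compactness, some $y_*\in\mathcal K_{R_*}$ agrees with $y_0$ at all samples. Step 3, applied to the constant sequence $y_0-y_*$, shows that $y_*$ has the same coefficients $a_n$.

By minimality, the coefficients $\hat a_n^m$ of $\hat y_m$ satisfy

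$$\sum_nn^2|\hat a_n^m|^2\le\sum_nn^2|a_n|^2\qquad\text{for large }m.$$

Step 3, applied to $g_m=y_0-\hat y_m$, gives $\hat a_n^m\to a_n$ for each $n$. Weak convergence and this norm bound imply $\sum n^2|\hat a_n^m-a_n|^2\to0$. With Steps 2 and 4 and Lemma 2.1(ii), we conclude that

$$\|y_0-\hat y_m\|_{H^1(m+\tau+1,\,m+\tau+3)}\to0.$$

For $t\ge\tau+2$, the weights in (13) form a Lipschitz partition of unity. By (5), $\|y\|_{H^1(t-1,t+1)}\to0$. This gives $e(t)\to0$ and, by Lemma 2.1(i), convergence of the state. Finally, $u=f+\mathcal Ly$ is bounded. ∎

## 4. An example

The results are asymptotic, so we evaluate their constants rather than simulate. Take $q=2$, for which $\lambda\approx1.915$, and any known delay.

For the clock $\delta=1$ we have $p=2$, and Assumption 2.2 holds. For $n\ge1$, $\omega_n$ lies in $(1,\pi/2)$ modulo $\pi$. So $\Omega$ contains $[-1,1]$, and in particular the frequency $0.5$ used in [1]. For large $T$, regulation is achieved with at most $43\sqrt T$ samples, while boundedness requires at least $0.03\sqrt T$.

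There are irrational clocks arbitrarily close to $1$ that satisfy Assumption 2.2. For each of them, the optimal value of $\limsup N(T)\log T/T$ is $2\lambda\approx3.83$. With only a dwell time, at least $0.79\sqrt{T/\log T}$ samples are required for large $T$.

## 5. Conclusions

For the plant of [1] with $q>1$, we have determined how far the one measurement can be thinned in time. Under the non-aliasing assumptions, the optimal number of samples has order $\sqrt T$ on a rational clock. On an irrational clock it is $2\lambda T/\log T$ in the sense of the upper limit. Neither the delay nor the dimension of the exosystem enters these bounds.

The regulator uses exact samples and unbounded memory, and no robustness to noise is claimed. The best constant for rational clocks remains open, as does the factor $\sqrt{\log T}$ in Theorem 2.2. Samplers without a dwell time and the borderline case $q=1$ are not treated.

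## Appendix A. Proof of Lemma 2.1

(i) For $y\in H^1_{\rm loc}[-1,\infty)$, the function

$$\varepsilon(x,t)=\frac{y(t+x)+y(t-x)}2-\frac q2\int_{t-x}^{t+x}y(s)\,ds$$

solves the wave equation and the boundary condition at $x=0$. It satisfies $\varepsilon(0,t)=y(t)$ and $\varepsilon(1,t)=\mathcal Ly(t)$.

Let $y_e$ and $y_o$ be the even and odd parts of $y(t+\cdot)$. Then

$$\varepsilon(x,t)=y_e(x)-q\int_0^xy_e(s)\,ds,\qquad\varepsilon_t(x,t)=y_o'(x)-qy_o(x),\qquad y_o(0)=0.$$

Both relations are boundedly invertible, which gives the isomorphism. For compatible data, $\mathcal Ly=u-f$ is equivalent to

$$(y'-qy)(t+1)=2(u-f)'(t)-(y'+qy)(t-1).$$

This has a unique solution, found in steps of length $2$. By uniqueness for (2), it represents the finite-energy solution.

(ii) The operator $-\partial_x^2$ with $\phi'(0)=-q\phi(0)$ and $\phi(1)=0$ is self-adjoint with compact resolvent. Its form domain is $\{\phi\in H^1:\phi(1)=0\}$. For $q>1$ its eigenvalues are $-\lambda^2$ and $\omega_n^2$, $n\ge1$, with eigenfunctions

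$$\frac{\sinh\lambda(1-x)}{\sinh\lambda},\qquad\frac{\sin\omega_n(1-x)}{\sin\omega_n}.$$

These equal $1$ at $x=0$, and their $L^2$ norms are bounded above and below. Expanding the solution and taking the trace at $x=0$ gives (4) and the norm equivalence.

If $z'$ is a free output, integrate its expansion termwise. The constant of integration vanishes because $\mathcal L1=1-q\ne0$. ∎

## Appendix B. Proof of Lemma 2.2

Identify differences of initial states with real free outputs. Let $y_x$ be the closed-loop output from the state $x$. Suppose that $z$ vanishes at all sampling instants of $x$ before $T$. By induction on $k$, the states $x$ and $x+z$ produce the same instants and the same samples before $T$, and so the same control. Hence

$$y_{x+z}=y_x+z\quad\text{on }[0,T].\tag{19}$$

Suppose that (7) fails for all states in a closed ball with center $x_0$ and radius $r>0$. Since $|z(T)|\le Ce^{\lambda T}\|z\|$, the failure occurs at arbitrarily large times.

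Set $T_0=0$. Given $x_{j-1}$, choose $T_j\ge T_{j-1}+1$ and a real free output $z_j$ that vanishes at the instants of $x_{j-1}$ before $T_j$, with

$$\|z_j\|\le2^{-j}r,\qquad\max_{[0,T_{j-1}]}\varrho|z_j|\le2^{-j},\qquad\varrho(T_j)|z_j(T_j)|\ge j.$$

By (19), one choice of sign in $x_j=x_{j-1}\pm z_j$ gives $\varrho(T_j)|y_{x_j}(T_j)|\ge j$.

Let $x=\lim x_j$. The difference $x-x_j$ vanishes at the instants of $x_j$ before $T_j$. Using (19) again, we get $\varrho(T_j)|y_x(T_j)|\ge j-1$ for all $j$. This contradiction proves the first claim.

For the second claim, suppose that $\eta=\eta(T)$ is finite. By the Riesz representation theorem, there is a sequence $(a_n)$ with $\sum n^2|a_n|^2\le\eta^2$ and

$$\sum_na_nF(i\omega_n)=-F(\lambda)\qquad\text{for all }F\text{ in (6)}.$$

The real free output

$$z(t)=e^{\lambda(t-T)}+\operatorname{Re}\sum_na_ne^{i\omega_n(t-T)}$$

then vanishes at all $t_k<T$. It satisfies $\|z\|\le e^{-\lambda T}+\eta$ and $z(T)\ge1-2\eta$. Thus (7) gives $1-2\eta\le C(e^{-\lambda T}+\eta)$, which proves (8). ∎

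## Appendix C. Proof of Lemma 2.3

Write $h=h_j$.

*Part (i), rational $\delta$.* Since $h\in4\mathbb N$, (3) gives $|1-e^{-ih\omega_n}|\le qh/(\pi|n|)$. Let $M=\lceil qh\rceil$ and

$$P(\zeta)=(1-\zeta)^{3M}\prod_{0<|n|\le M}(1-e^{ih\omega_n}\zeta)\prod_{l=1}^{2R}(1-e^{ih\nu_l}\zeta).$$

For large $j$ its degree $5M+2R$ is at most $D_j$, so $|P|\le2^{D_j}$ on the unit circle. Also $|F(\lambda)|\ge(1-e^{-\lambda h})^{D_j}\to1$.

The function $F$ vanishes at each $i\nu_l$, and at $i\omega_n$ for $|n|\le M$. For $|n|>M$,

$$|F(i\omega_n)|\le4^R(4/\pi^3)^M\le4^Re^{-2qh}.$$

Since $\lambda<q$, (9) follows.

*Part (i), irrational $\delta$.* Let $L=\lfloor2^j/j^5\rfloor$ and $M=\lfloor2^j/j^7\rfloor$. Mark the angles $-h\omega_n$ for $|n|\le M$, and the angles $-h\nu_l$.

The kernel

$$\Psi(x)=\Big(\frac{\sin(Lx/2)}{L\sin(x/2)}\Big)^2$$

has degree less than $L$ and mean $1/L$, and it exceeds $1/3$ on $|x|\le\pi/L$. Its $L$ translates by multiples of $2\pi/L$ sum to $1$. For each marked angle select the nearest translate, and let $\phi$ be the sum of the distinct selected translates. Then $0\le\phi\le1$, and $\phi\ge1/3$ at the marked angles. For large $j$, the mean of $\phi$ is at most $(2M+2R)/L\le1/(3j)$.

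Let $Q$ be the polynomial of degree less than $L$ with $\operatorname{Re}Q(e^{ix})=\phi(x)$ and $Q(0)$ real. The $L^1$ bound for the Dirichlet kernel gives $|Q|\le C\log L\le Cj$ on the closed unit disc. Set

$$P=\sum_{r=0}^{j^3}\frac{(-3jQ)^r}{r!}.$$

Then $\deg P\le j^3L\le D_j$. For large $j$, we have $|P-e^{-3jQ}|\le e^{-j}$ on the disc. Thus $|P|\le2$ there, and $|P|\le2e^{-j}$ at the marked points.

For $|\zeta|\le1/2$, Harnack's inequality gives $\operatorname{Re}Q(\zeta)\le3Q(0)\le1/j$. Hence $|F(\lambda)|\ge e^{-3}-e^{-j}\ge1/30$ for large $j$. Finally,

$$\|F\|_*+\sum_l|F(i\nu_l)|\le C_R(e^{-j}+M^{-1/2}),\qquad e^{\lambda h}\le2^{j/2}j^{-4}.$$

So (9) holds with $\epsilon_j=O(j^{-1/2})$.

*Part (ii).* Choose the $j^3$ integers independently and uniformly. For fixed $x$, Hoeffding's inequality shows that the difference in (10) exceeds $j^{-1/2}$ with probability at most $4e^{-cj^2}$. For large $j$, some choice therefore keeps it at most $j^{-1/2}$ at $4^j$ equally spaced points of $[0,2\pi)$. The difference has Lipschitz constant at most $2^{j+2}$, which proves (10). ∎
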